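# Strong Consistency of the Sign-Perturbed Sums Method via Half-Sample Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Sign-Perturbed Sums (SPS) method gives confidence regions of exact finite-sample coverage for the parameter of a linear regression. Csáji, Campi and Weyer proved that these regions almost surely shrink to the true parameter. We give a simpler proof of their theorem, with the same assumptions and conclusion. Each sequence of random signs splits the data into two halves. A difference of squares shows that the parameters favored by that sequence form an ellipsoid, with the least-squares estimates of the two halves as the endpoints of a diameter. Both endpoints converge by the strong law of large numbers, and the ellipsoid collapses with them. The consistency of the ellipsoidal outer-approximation follows at once.**

## I. INTRODUCTION

A model estimated from noisy data should come with a statement of its accuracy. The Sign-Perturbed Sums (SPS) method [2] provides one in the form of a confidence region. Its coverage probability is exact at every sample size, provided that the noise terms are independent and symmetric.

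Exact coverage does not make a region small. Csáji, Campi and Weyer [1] addressed this by proving that SPS is *strongly consistent*: almost surely, every neighborhood of the true parameter eventually contains the whole region. See also the journal version [3]. The difficulty is that all parameters outside the neighborhood must be rejected simultaneously. In [1] this is achieved by bounding the reference sum from below and the perturbed sums from above, uniformly in the parameter. Proofs of the same type were later given for variants of SPS [4], [5].

Here we replace these bounds by an identity, which reduces the convergence of a set to the convergence of two points. The points are the least-squares estimates computed from the data with positive and with negative signs.

The closest earlier work is by Szentpéteri and Csáji. For a scalar parameter, they found that these two points are the endpoints of the interval determined by one sign sequence [6]. Confidence intervals bounded by subsample estimates go back to Hartigan [7]. For a vector parameter, Szentpéteri and Csáji [8] wrote the corresponding set as an ellipsoid by expanding a quadratic inequality, and bounded its size under subgaussian noise and a coherence condition. The geometry of SPS regions was also studied in [9], and Carè [10] related their boundedness to whether the regressors of both halves span the parameter space. What we add is the observation that the two-endpoint description holds in every dimension, and that it yields the theorem of [1] in a few lines.

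Section II recalls the method, Section III states the results, and Section IV gives a small example. The proofs are in the appendices.

## II. THE SIGN-PERTURBED SUMS METHOD

The setting and the algorithm are those of [1], [2].

### A. Problem Setting

We observe scalar outputs

$$Y_t=\varphi_t^T\theta^*+N_t,\qquad t=1,\dots,n,$$

together with the regressors $\varphi_t\in\mathbb R^d$. The noise $N_t$ is unobserved, and a confidence region is sought for $\theta^*\in\mathbb R^d$.

### B. Main Assumptions

**A1** *The variables $N_t$ are independent, and each is distributed symmetrically about zero.*

**A2** *The regressors are deterministic, and the following matrix is invertible:*

$$R_n\triangleq\frac1n\sum_{t=1}^n\varphi_t\varphi_t^T .$$

We write $R_n^{-1/2}$ for the inverse of any square factor $R_n^{1/2}$ with $R_n^{1/2}(R_n^{1/2})^T=R_n$. Thus $(R_n^{-1/2})^TR_n^{-1/2}=R_n^{-1}$.

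### C. The Sums and the Intuitive Idea

Fix integers $m>q>0$. Let $\alpha_{i,t}$, for $1\le i\le m-1$ and $t\ge1$, be i.i.d. signs, uniform on $\{-1,+1\}$ and independent of the noise. As in the analysis in [1], one array of signs serves all sample sizes. The reference sum and the sign-perturbed sums are

$$S_0(\theta)\triangleq R_n^{-1/2}\,\frac1n\sum_{t=1}^n\varphi_t(Y_t-\varphi_t^T\theta),$$

$$S_i(\theta)\triangleq R_n^{-1/2}\,\frac1n\sum_{t=1}^n\alpha_{i,t}\,\varphi_t(Y_t-\varphi_t^T\theta).$$

The least-squares estimate $\hat\theta_n$ is the solution of $S_0(\theta)=0$.

Notice that $S_0+S_i$ involves only the data with $\alpha_{i,t}=+1$, and $S_0-S_i$ only the data with $\alpha_{i,t}=-1$. Each vanishes at the least-squares estimate of its own half of the sample, and their inner product is $\|S_0\|^2-\|S_i\|^2$. As we will see, $\|S_0(\theta)\|\le\|S_i(\theta)\|$ therefore says that the two half-sample estimates are seen from $\theta$ at an angle of at least $90^\circ$, in a suitable inner product. By Thales' theorem, such points fill the ball whose diameter joins the two estimates.

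### D. Formal Construction of the Confidence Region

Order the numbers $\|S_0(\theta)\|^2,\dots,\|S_{m-1}(\theta)\|^2$, breaking ties by an independent, uniformly random permutation of the indices. The SPS region $\hat\Theta_n$ consists of those $\theta$ for which at least $q$ of these numbers rank above $\|S_0(\theta)\|^2$. The following result explains the construction, although we will not use it.

***Theorem 1*** ([2]): *Under A1 and A2, $\mathbb P(\theta^*\in\hat\Theta_n)=1-q/m$.*

We need only one property of the region. Since $q\ge1$, however ties are broken,

$$\hat\Theta_n\subseteq\bigcup_{i=1}^{m-1}\mathcal E_{i,n},\qquad 
\mathcal E_{i,n}\triangleq\{\theta:\|S_0(\theta)\|^2\le\|S_i(\theta)\|^2\}.\tag{1}$$

### E. Ellipsoidal Outer-Approximation

Let $r_n$ be the $q$th largest of the numbers

$$\gamma_i^*\triangleq\sup_{\theta\in\mathcal E_{i,n}}\|S_0(\theta)\|^2,\qquad i=1,\dots,m-1,$$

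which can be computed by semidefinite programming [2]. The normal equation gives

$$\|S_0(\theta)\|^2=(\theta-\hat\theta_n)^TR_n(\theta-\hat\theta_n).\tag{2}$$

Hence $\{\theta:\|S_0(\theta)\|^2\le r_n\}$ is an ellipsoid centered at $\hat\theta_n$ that contains $\hat\Theta_n$. It is called the outer-approximation.

## III. STRONG CONSISTENCY

The remaining assumptions of [1] concern large samples.

**A3** *The matrices $R_n$ converge to a positive definite matrix $R$.*

**A4** *The regressors satisfy $\sum_{t=1}^\infty\|\varphi_t\|^4/t^2<\infty$.*

**A5** *The noise satisfies $\sum_{t=1}^\infty(\mathbb E[N_t^2])^2/t^2<\infty$.*

Let $B_\varepsilon(\theta^*)$ be the closed Euclidean ball with center $\theta^*$ and radius $\varepsilon$.

***Theorem 2*** (Csáji, Campi and Weyer [1]): *Under A1–A5, with probability one, for every $\varepsilon>0$ there is an $N$ such that $\hat\Theta_n\subseteq B_\varepsilon(\theta^*)$ for all $n>N$.*

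The new proof is in Appendix I. It shares its probabilistic input, Kolmogorov's strong law, with the proof in [1], although one variance bound now covers the three averages treated there.

The main saving comes after that step. The proof in [1] uses the continuity of the matrix square root and controls four error terms by a common tolerance. It then derives a lower bound on $\|S_0(\theta)\|$ and an upper bound on $\|S_i(\theta)\|$, finds where the bounds cross, and tunes the tolerance to $\varepsilon$. All of this is replaced by the factorization (6) below, which determines $\mathcal E_{i,n}$ exactly. Neither norm is ever estimated.

The proof also gives the next statement, for which [1] provides a sketch.

***Corollary 3:*** *Under A1–A5, $r_n\to0$ and $\hat\theta_n\to\theta^*$ almost surely.*

A complete proof is in Appendix II.

## IV. WORKED EXAMPLE

We illustrate the geometry on a second order FIR model, with $\varphi_t=[U_{t-1},U_{t-2}]^T$, $n=4$ and one sign sequence.

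| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\varphi_t^T$ | $[1,0]$ | $[0,1]$ | $[1,0]$ | $[1,1]$ |
| $Y_t$ | $0.8$ | $0.2$ | $0.6$ | $1.0$ |
| $\alpha_{1,t}$ | $+1$ | $+1$ | $-1$ | $-1$ |

The first two observations give the estimate $[0.8,0.2]^T$, and the last two give $[0.6,0.4]^T$. Writing $\theta=[0.7+x,\ 0.3+y]^T$, direct calculation yields

$$\|S_0(\theta)\|^2-\|S_1(\theta)\|^2=\tfrac15\,(3x^2+2xy+2y^2-0.03).$$

Thus $\mathcal E_{1,4}$ is an ellipse centered at the midpoint of the two estimates. Its boundary passes through both of them, at $(x,y)=\pm(0.1,-0.1)$.

## V. SUMMARY AND CONCLUSION

For large samples, an SPS region is covered by $m-1$ ellipsoids, each with a diameter joining the least-squares estimates of two complementary half-samples. The matrices defining these ellipsoids converge to $R$. The strong consistency of SPS and of its outer-approximation therefore follows from that of least squares on a random half of the data.

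## APPENDIX I
## PROOF OF THEOREM 2: STRONG CONSISTENCY

The only result we quote is Kolmogorov's strong law [11, Ch. IV, §3]: if $Z_t$ are independent real random variables with $\sum_t\operatorname{Var}(Z_t)/t^2<\infty$, then $\frac1n\sum_{t=1}^n(Z_t-\mathbb E[Z_t])\to0$ almost surely.

The union in (1) is finite, so it suffices to fix $i$ and show that

$$\sup_{\theta\in\mathcal E_{i,n}}\|\theta-\theta^*\|\to0\quad\text{a.s.}\tag{3}$$

*The two half-sample estimates converge.* For either choice of $\pm$, consider the $d\times(d+1)$ matrices

$$X_t^\pm\triangleq(1\pm\alpha_{i,t})\,\varphi_t\,[\,\varphi_t^T,\ N_t\,].$$

They are independent over $t$, with mean $[\,\varphi_t\varphi_t^T,\ 0\,]$ by A1 and A5. The second moments of the entries of $X_t^\pm$ add up to

$$2\|\varphi_t\|^2\big(\|\varphi_t\|^2+\mathbb E[N_t^2]\big)\le3\|\varphi_t\|^4+(\mathbb E[N_t^2])^2 .$$

By A4 and A5 the strong law applies to every entry, and with A3 it gives

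$$[\,P_n^\pm,\ v_n^\pm\,]\triangleq\frac1n\sum_{t=1}^nX_t^\pm\ \longrightarrow\ [\,R,\ 0\,]\quad\text{a.s.}\tag{4}$$

Fix an outcome for which both limits hold. For large $n$ the symmetric matrices $P_n^\pm$ are invertible, and the half-sample estimates satisfy

$$\theta_n^\pm\triangleq\theta^*+(P_n^\pm)^{-1}v_n^\pm\ \longrightarrow\ \theta^* .$$

*They are the endpoints of a diameter of $\mathcal E_{i,n}$.* Substituting $Y_t=\varphi_t^T\theta^*+N_t$ into the sums gives, for every $\theta$,

$$S_0(\theta)\pm S_i(\theta)=R_n^{-1/2}\big(P_n^\pm(\theta^*-\theta)+v_n^\pm\big)=R_n^{-1/2}P_n^\pm(\theta_n^\pm-\theta).\tag{5}$$

Taking the inner product of these two vectors, we obtain

$$\|S_0(\theta)\|^2-\|S_i(\theta)\|^2=(\theta-\theta_n^+)^TH_n(\theta-\theta_n^-),\tag{6}$$

where $H_n\triangleq P_n^+R_n^{-1}P_n^-\to R$. Since $P_n^-=2R_n-P_n^+$, the matrix $H_n=2P_n^+-P_n^+R_n^{-1}P_n^+$ is symmetric, and so it is positive definite for large $n$. Write $\theta_n^\pm=c_n\pm h_n$, so that $c_n\to\theta^*$ and $h_n\to0$. The cross terms in (6) cancel, leaving

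$$\mathcal E_{i,n}=\{\theta:(\theta-c_n)^TH_n(\theta-c_n)\le h_n^TH_nh_n\}.$$

The center of this ellipsoid tends to $\theta^*$. Its longest semi-axis is $\big(h_n^TH_nh_n/\lambda_{\min}(H_n)\big)^{1/2}$, which tends to zero because $h_n\to0$ and $H_n\to R\succ0$. This proves (3). $\square$

## APPENDIX II
## PROOF OF COROLLARY 3

Since $S_0(\hat\theta_n)=0$, the estimate $\hat\theta_n$ lies in every $\mathcal E_{i,n}$. Hence $\hat\theta_n\to\theta^*$ almost surely by (3). By (2), (3) and A3,

$$0\le r_n\le\max_i\gamma_i^*\le\lambda_{\max}(R_n)\,\max_i\,(\operatorname{diam}\mathcal E_{i,n})^2\ \longrightarrow\ 0\quad\text{a.s.}\qquad\square$$
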